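# The Critical Alarm Rate of Cyber-Physical Systems under Destabilizing Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear Cyber-Physical System (CPS) is called invulnerable if attacks that keep the detection residue bounded at every time cause only a bounded estimation error. We ask how often an attacker must cross the detector threshold to defeat such a system. The attacked sensors and actuators are fixed, the attack is assumed to be able to affect the estimation error, and its size is unrestricted. The *critical alarm rate* is the smallest fraction of threshold crossings with which the estimation error can be made to tend to infinity. We prove that this rate is attained and is rational. It vanishes exactly when the attack channel has a reachable nonzero zero, stable or not. Otherwise it is at least $1/n$, where $n$ is the state dimension. For every observable plant and almost every observer gain, we compute it from the Kronecker form of a pencil that does not involve the gain. For almost every plant and gain it equals $\max\{0,1-p/m\}$, where $m$ counts the sensors and $p$ the attacked channels, provided that $n$ is at least $m$ plus the number of attacked actuators.

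## I. Introduction

Power grids, water networks and process plants are controlled through communication networks, and the Stuxnet incident showed that both their commands and their measurements can be falsified [2]. A standard protection is to compare each measurement with its prediction and to raise an alarm when the difference, called the residue, is large.

Much is known about attacks that avoid such alarms. Undetectable attacks on noiseless systems are characterized in [3]. For noisy systems, the damage of stealthy attacks is studied through reachable sets in [4], relative entropy in [5], and peak gains in [6]. Sui, Mo, Marelli, Sun and Fu [1] call an attack stealthy if its effect on the residue is bounded at all times. They show that such an attack can destabilize the system exactly when there is an unstable reachable zero-dynamic, and they bound the error otherwise.

The stealth constraint of [1] is motivated there by the alarm *rate* of the detector, but it excludes even a single large residue. A real detector gives false alarms, so occasional alarms must be tolerated. Murguia and Ruths [7] and Hashemi *et al.* [8] study attacks that reproduce the false alarm rate, and [7] observes that the resulting reachable sets can be arbitrarily large. Both papers assume that all sensors are compromised, so that the attacker can choose the residue freely. When some sensors are secure, one large residue may force others. To our knowledge, the number of alarms forced in this way has not been determined.

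Two other lines of work are close to our methods. Jungers *et al.* [9] show that loss of observability under packet dropouts has a periodic witness. Their proof uses Skolem's theorem for a fixed linear recurrence, whereas here each alarm lets the attacker change the trajectory. In coding theory, the least average weight of a path that avoids the zero state is called the slope of a convolutional code [10]. Our rate is an analogue over the reals, with weight counted per time step. Parity-check matrices whose nontrivial minors are all nonzero are studied in [11]–[13]. The existence theorem of Lieb [12] concerns equal row degrees, and we need arbitrary ones.

In this paper we keep the model of [1] and determine the least alarm rate $\alpha^*$ of an attack whose estimation error tends to infinity. There are three contributions.

1. We give a sharp bound between the number of alarms and the time for which the error is large, and a necessary and sufficient condition for $\alpha^*=0$.
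2. We show that $\alpha^*$ is the density of a periodic alarm pattern. Hence it is rational, and for rational data the inequality $\alpha^*\le\theta$ is decidable.
3. For every observable plant and almost every observer gain, we give a finite formula for $\alpha^*$. For generic plants of large enough order, it reduces to $\max\{0,1-p/m\}$.

Section II describes the model. Section III defines $\alpha^*$ and proves the performance bound. Section IV characterizes zero alarm rate, Section V treats periodic patterns, and Section VI gives the formula. Examples and conclusions follow in Sections VII and VIII. Three proofs are placed in the appendices.

## II. Problem Formulation

### A. System Model

The plant is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,$$
where $x_t\in\mathbb R^n$, $y_t\in\mathbb R^m$, $w_t$ and $v_t$ are noises, and $(A,C)$ is observable. The estimator is
$$\hat x_{t+1}=A\hat x_t+Bu_t+Kz^0_{t+1},\qquad z^0_{t+1}=y_{t+1}-C(A\hat x_t+Bu_t).$$
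Here $z^0_t$ is the healthy residue. All gains $K$ considered make $A_K=A-KCA$ stable. The control law does not enter the analysis.

### B. Attack Model

The attacker adds $B^au^a_t$ to the state equation and $\Gamma^ay^a_t$ to the measurement. The matrix $B^a\in\mathbb R^{n\times p_a}$ has full column rank, and $\Gamma^a$ consists of $m_a$ distinct columns of the identity. The number of attacked channels is $p=p_a+m_a\ge1$.

Let $e_t$ and $z_t$ be the changes that the attack causes in the estimation error and in the residue. These are $\triangle e_t$ and $\triangle z_t$ in [1]. They start from $e_0=0$ and satisfy
$$z_t=C(Ae_{t-1}+B^au^a_{t-1})+\Gamma^ay^a_t,\qquad e_t=Ae_{t-1}+B^au^a_{t-1}-Kz_t.\tag{1}$$
Thus $e_t=A_Ke_{t-1}+B_K\zeta_t$, where $\zeta_t=(u^a_{t-1},y^a_t)$ and $B_K=[\,B^a-KCB^a\ \ {-K\Gamma^a}\,]$.

Let $\mathcal X$ be the reachable subspace of $(A_K,B_K)$. Each state in $\mathcal X$ can be reached from $0$, and steered to $0$, in $n$ steps. We assume $\mathcal X\ne\{0\}$, since otherwise no attack affects the error.

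## III. The Critical Alarm Rate and a Performance Bound

Fix a threshold $\delta>0$, and let
$$\mathcal A_\delta(T)=\#\{1\le t\le T:\|z_t\|>\delta\}$$
be the number of alarms up to time $T$.

**Definition 1.** An attack is *destabilizing* if $\|e_t\|\to\infty$. The *critical alarm rate* $\alpha^*$ is the infimum of $\liminf_T\mathcal A_\delta(T)/T$ over all destabilizing attacks.

By scaling, $\alpha^*$ does not depend on $\delta$.

**Remark 1.** The limit in Definition 1 matters: rare pulses achieve $\limsup\|e_t\|=\infty$ with zero alarm rate in every system. The detector counts threshold crossings and ignores their size. Also, once alarms are allowed, the state bias and the estimation error bias need not behave alike. Our results concern the latter, which is the part of the state bias that the estimate does not show.

We now reduce the problem to a question about supports.

**Definition 2.** A *burst* is a solution of (1) on $\mathbb Z$ in which $e$ and $z$ have finite support. Writing $\|\cdot\|_0$ for the number of times at which a signal is nonzero, put
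$$\beta=\inf\{\|z\|_0/\|e\|_0:\ (e,z)\text{ is a burst},\ e\ne0\}.$$
A *pattern* is a word $\sigma\in\{0,1\}^\ell$ of length $|\sigma|=\ell\ge1$, and $|\sigma|_1$ is its number of ones. A *$\sigma$-path* is a solution $e_0,\dots,e_\ell$ of (1), with arbitrary $e_0\in\mathcal X$, such that $z_t=0$ whenever $\sigma_t=0$. A position $t\in\{0,\dots,\ell\}$ is *free* if some $\sigma$-path has $e_t\ne0$. The pattern is *viable* if all its positions are free.

**Lemma 1.** If $\sigma$ has $f$ free positions, then $|\sigma|_1+2n\ge\beta f$. Moreover, there is a constant $\kappa_\sigma$ with the following property. Any solution in $\mathcal X$ with $\|z_s\|\le\delta$ whenever $\sigma_s=0$ satisfies $\|e_t\|\le\kappa_\sigma\delta$ at every position that is not free.

*Proof.* The $\sigma$-paths form a real vector space, which is not a finite union of proper subspaces. So one path is nonzero at all free positions. Steering from $0$ before it and to $0$ after it gives a burst with $\|e\|_0\ge f$ and $\|z\|_0\le|\sigma|_1+2n$.

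If $t$ is not free, the linear map $(e_0,\zeta)\mapsto e_t$ vanishes on the kernel of the map $(e_0,\zeta)\mapsto(z_s)_{\sigma_s=0}$. It therefore factors through that map, which gives $\kappa_\sigma$. ∎

**Theorem 1.** We have $\alpha^*=\beta$. For every $\ell\ge1$ there is a constant $\kappa_\ell$ such that, for all attacks, all $\delta>0$ and all $T$,
$$\mathcal A_\delta(T)\ \ge\ \alpha^*\,\#\{1\le t\le T:\|e_t\|>\kappa_\ell\delta\}-2n\lceil T/\ell\rceil.\tag{2}$$
Conversely, there is a destabilizing attack such that $e_t\ne0$ for all $t\ge1$ and the set $\{t:z_t\ne0\}$ has density $\alpha^*$.

*Proof.* Let $\kappa_\ell$ be the largest $\kappa_\sigma$ with $|\sigma|\le\ell$. Cut $\{1,\dots,T\}$ into $\lceil T/\ell\rceil$ intervals of length at most $\ell$, and apply Lemma 1 to the alarm pattern of each. Every time with $\|e_t\|>\kappa_\ell\delta$ is a free position. Summing gives (2) with $\beta$ in place of $\alpha^*$. Letting $T\to\infty$ and then $\ell\to\infty$ gives $\alpha^*\ge\beta$.

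For the converse, take a burst and a maximal interval $[s,s']$ on which $e_t\ne0$. Keeping $(e,z)$ on $[s,s'+1]$ and setting it to zero elsewhere gives another burst. These ranges are disjoint for different maximal intervals, so one of the pieces has ratio no larger than that of the original burst. Hence there are bursts $b_1,b_2,\dots$ whose ratios tend to $\beta$ and whose error supports are intervals, of lengths $\ell_1,\ell_2,\dots$.

Tile the positive integers by intervals, using for $j=1,2,\dots$ in turn $j\ell_{j+1}$ intervals of length $\ell_j$. On each of these place a shifted copy of $b_j$. Scale the copies so that $\|e_t\|\ge i$ throughout the $i$th interval of the tiling, and add them. The error supports are disjoint, so $e_t\ne0$ for $t\ge1$ and $\|e_t\|\to\infty$.

The interval containing $T$ has length $o(T)$. Hence $\{t:z_t\ne0\}$ has upper density at most $\beta$. Its lower density is at least $\beta$ by the first part. ∎

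Theorem 1 also determines the alarm rate of the usual detector in noise.

**Corollary 1.** Suppose that the healthy residues are independent with law $\mathcal N(0,\Sigma)$, $\Sigma\succ0$, as for a steady-state Kalman filter in Gaussian noise. Let a $\chi^2$ detector with false alarm probability $\alpha_0>0$ monitor $z^0_t+z_t$. For every deterministic destabilizing attack, the lower limit of the alarm frequency is almost surely at least
$$\alpha_0+(1-\alpha_0)\alpha^*,$$
and some such attack attains this value. For destabilizing attacks that depend on the noise, the lower limit is almost surely at least $\alpha^*$.

*Proof.* For a deterministic attack the alarms are independent, with probabilities $\pi(z_t)$. Here $\pi(0)=\alpha_0$ and $\pi(z)\to1$ as $\|z\|\to\infty$. Also $\pi\ge\alpha_0$, because translating a symmetric convex set cannot increase its centered Gaussian measure [14]. The first two claims follow from the strong law of large numbers and Theorem 1, with $\delta$ arbitrarily large.

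For the last claim, (2) holds along every sample path. When $\delta$ is large, the detector fires whenever $\|z_t\|>\delta$ and $\|z_t^0\|\le\delta/2$. The density of the times with $\|z^0_t\|>\delta/2$ tends to zero as $\delta\to\infty$. ∎

## IV. The Necessary and Sufficient Condition for Zero Alarm Rate

We first eliminate the attack signal from (1). Let $B^\perp$ have full row rank and kernel $\operatorname{span}(B^a)$. Let $\Pi$ select the secure sensors, and put $C_s=\Pi C$. A pair $(e,z)$ solves (1) for some attack if and only if
$$e_t+Kz_t-Ae_{t-1}\in\operatorname{span}(B^a),\qquad z_t-C(e_t+Kz_t)\in\operatorname{span}(\Gamma^a).$$
Equivalently,
$$Ee_t-Fe_{t-1}=Hz_t,\tag{3}$$
where
$$\lambda E-F=\begin{bmatrix}B^\perp(\lambda I-A)\\ \lambda C_s\end{bmatrix},\qquad H=-W\begin{bmatrix}K\\ I\end{bmatrix},\qquad W=\begin{bmatrix}B^\perp&0\\ C_s&-\Pi\end{bmatrix}.\tag{4}$$
The pencil $\lambda E-F$ has size $(n+m-p)\times n$ and does not depend on $K$. The matrix $W$ has full row rank.

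**Definition 3.** A *nonzero zero* is a number $\lambda\in\mathbb C\setminus\{0\}$ such that $(\lambda E-F)v=0$ for some complex $v\ne0$. That is,
$$(\lambda I-A)v\in\operatorname{span}(B^a),\qquad Cv\in\operatorname{span}(\Gamma^a).$$
It is *reachable* if $v$ can be chosen in $\mathcal X+i\mathcal X$.

We use the following case of Kronecker's canonical form [15, Ch. XII].

**Proposition 1.** Let a real pencil $\lambda E-F$ have full column rank for every complex $\lambda\ne0$. Then invertible real changes of the equations and of $e$, depending only on $E$ and $F$, split (3) into blocks. A block of size $k$ has scalar unknowns $\xi^1,\dots,\xi^k$ and equations
$$\xi^{j+1}_t-\xi^j_{t-1}=h_jz_t,\qquad \xi^0=\xi^{k+1}=0,$$
where the $h_j$ are rows of the transformed $H$. There are three types of block:

- a *check block* has $j=0,\dots,k$, where $k\ge0$ is a left minimal index;
- a *forward block* has $j=0,\dots,k-1$, and belongs to the eigenvalue $0$;
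- a *backward block* has $j=1,\dots,k$, and belongs to the eigenvalue $\infty$.

Let $\nu_1,\dots,\nu_q$ be the sizes of the check blocks, and put $\nu=\max_i\nu_i$. Let $a$ and $b$ be the largest sizes of a forward and of a backward block. Empty maxima are zero. For $g\in\{1,2,\dots,\infty\}$ define
$$\phi(g)=\begin{cases}g,&g\le\nu,\\ a+b,&g>\nu.\end{cases}\tag{5}$$
The *gaps* of a finite set $J=\{t_1<\dots<t_k\}$ are $g_j=t_{j+1}-t_j$ for $0<j<k$, together with $g_0=g_k=\infty$.

**Lemma 2.** In the setting of Proposition 1, a finitely supported $z$ belongs to a solution of (3) if and only if
$$\sum_{j=0}^{\nu_i}h_{i,j}z_{\tau+j}=0\qquad(1\le i\le q,\ \tau\in\mathbb Z),\tag{6}$$
where $h_{i,j}$ are the rows of the $i$th check block. The signal $e$ is then unique. If $z\ne0$ and its support has gaps $g_0,\dots,g_k$, then
$$\|e\|_0\le\phi(g_1)+\dots+\phi(g_k).\tag{7}$$

*Proof.* Solving a block of size $k'$ forward in time, and backward in time, gives respectively
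$$\xi^j_t=\sum_{l=0}^{j-1}h_lz_{t-j+1+l},\qquad \xi^j_t=-\sum_{l=j}^{k'}h_lz_{t-j+1+l}.\tag{8}$$
The first formula solves a forward block and the second a backward block. A check block requires both, which is (6).

Let $s<s'$ be consecutive points of the support of $z$, allowing $\pm\infty$, and let $s\le t<s'$. By (8), a check block can be nonzero at $t$ only if $s'-s\le\nu$. A forward block can be nonzero only if $t<s+a$, and a backward block only if $t\ge s'-b$. So a finite gap $g$ contains at most $\phi(g)$ times with $e_t\ne0$. The two infinite gaps together contain at most $a+b$. ∎

**Theorem 2.** The critical alarm rate is zero if and only if the system has a reachable nonzero zero. Otherwise $\alpha^*\ge1/n$.

*Proof.* **Sufficiency:** The sequence $e_t=\lambda^tv$ solves (3) with $z=0$. Its real and imaginary parts show that the all-zero pattern of any length $\ell$ is viable. Lemma 1 gives $2n\ge\alpha^*(\ell+1)$ for all $\ell$, so $\alpha^*=0$.

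**Necessity:** Suppose that there is no reachable nonzero zero. Bursts stay in $\mathcal X$, and Proposition 1 applies to the pencil restricted to $\mathcal X$. For that pencil $\phi\le\dim\mathcal X\le n$. By Lemma 2, every burst has $\|e\|_0\le n\|z\|_0$, so $\alpha^*\ge1/n$. ∎

**Remark 2.** The condition is that of [1, Theorem 2] with $|\lambda|\ge1$ replaced by $\lambda\ne0$. Thus a system that is invulnerable only because its nonzero zeros are stable can still be destabilized at zero alarm rate. The attacker excites the zero-dynamic rarely, with rapidly growing amplitudes, and lets it decay silently in between.

## V. Optimality of Periodic Alarm Patterns

The subspaces that can be reached under different patterns may be infinite in number, so the existence of an optimal periodic pattern needs an argument. We use recurrence under an optimal invariant measure. Write $\sigma^j$ for $j$ consecutive copies of $\sigma$.

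**Lemma 3.** If $\sigma^{2n+1}$ is viable, then all powers of $\sigma$ are viable.

*Proof.* The end states of $\sigma^j$-paths form a decreasing sequence of subspaces of $\mathcal X$. Each is obtained from the previous one by the same rule, so the sequence is constant from $j=n$ on. The same holds for the initial states. Hence the middle copy of a $\sigma^{2n+1}$-path can be continued by any number of copies of $\sigma$ in both directions. ∎

**Theorem 3.** The critical alarm rate satisfies
$$\alpha^*=\min\{|\sigma|_1/|\sigma|:\ \sigma^{2n+1}\text{ is viable}\}.\tag{9}$$
In particular, it is rational. If the system matrices and $\theta$ are rational, it is decidable whether $\alpha^*\le\theta$.

*Proof.* By Lemmas 1 and 3, every pattern in (9) has density at least $\alpha^*$. We find one whose density is at most $\alpha^*$.

*Step 1: an optimal measure.* Let $\Omega\subseteq\{0,1\}^{\mathbb Z}$ consist of the sequences whose finite subwords of consecutive letters are all viable. It is compact and shift invariant. Take the attack of Theorem 1 and the indicator sequence of $\{t:z_t\ne0\}$. All its subwords starting at $t\ge2$ are viable. So any limit point of its empirical measures is an invariant probability measure on $\Omega$ under which $\omega_1$ has mean $\alpha^*$.

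By Lemma 1, every ergodic measure on $\Omega$ has mean at least $\alpha^*$. The ergodic decomposition therefore gives an ergodic measure $\mu$ with mean exactly $\alpha^*$.

*Step 2: a countable state.* For $\omega\in\Omega$, let $U_t$ be the set of states that end an $\omega_{t-j+1}\cdots\omega_t$-path for every $j$. Let $V_t$ be the set of states that start an $\omega_{t+1}\cdots\omega_{t+j}$-path for every $j$. Each is the limit of a decreasing sequence of subspaces, and this limit is reached at a finite $j$. There are three consequences.

- The pair $(U_t,V_t)$ is a measurable function of $\omega$ with countably many values.
- We have $U_t\cap V_t\ne\{0\}$, because all subwords of $\omega$ are viable.
- Every state in $U_t$ has an $\omega_t$-predecessor in $U_{t-1}$, and every state in $V_t$ has an $\omega_{t+1}$-successor in $V_{t+1}$.

*Step 3: closing a loop.* Choose a value of $(U_0,V_0)$ that is taken on a set $\Lambda$ with $\mu(\Lambda)>0$. Let $\tau$ be the first return time to $\Lambda$. Kac's formula [16] gives
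$$\int_\Lambda\sum_{t=1}^{\tau}(\omega_t-\alpha^*)\,d\mu=\int_\Omega(\omega_1-\alpha^*)\,d\mu=0.$$
So for some $\omega$ the word $\sigma=\omega_1\cdots\omega_\tau$ has density at most $\alpha^*$, and $(U_\tau,V_\tau)=(U_0,V_0)$.

For any $0\le t\le\tau$, take a nonzero state in $U_t\cap V_t$. By Step 2, it extends backward and forward without end along the periodic repetition of $\sigma$. Hence all powers of $\sigma$ are viable, which proves (9).

*Step 4: decidability.* Viability is a finite set of rank tests. As in [9], run two searches in parallel. The first looks for a pattern in (9) of density at most $\theta$. The second looks for a length $\ell$ at which every viable pattern has more than $\theta\ell$ ones.

By (9), the first search succeeds exactly when $\alpha^*\le\theta$. If $\alpha^*>\theta$, the second succeeds by Lemma 1. If $\alpha^*\le\theta$, it cannot succeed, since an optimal periodic sequence has a subword of each length $\ell$ with at most $\alpha^*\ell$ ones. ∎

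## VI. The Critical Alarm Rate for Almost Every Observer Gain

Theorem 3 gives no bound on the period. We now show that, outside an exceptional set of gains, $\alpha^*$ depends only on a few integers attached to the plant.

Suppose that there is no nonzero zero. Then Proposition 1 applies to the whole pencil (4), which has $q=m-p\ge0$ check blocks. In this section $\nu_i$, $\nu$, $a$, $b$ and $\phi$ refer to this pencil. Put
$$N=\sum_{i=1}^q\nu_i,\qquad \rho(g)=\sum_{i=1}^q\min\{g,\nu_i+1\}-m.$$
An alarm gives the attacker $m$ unknowns in (6), and a gap of length $g$ costs $\rho(g)+m$ equations. The function $\rho$ is nondecreasing, with $\rho(1)=-p$ and $\rho(\infty)=N-p$. Also, $\rho(g)=\rho(\infty)$ exactly when $g>\nu$.

**Definition 4.** The *alarm graph* has vertices $0,1,\dots,N$. For each vertex $d$ and each label $g\in\{1,\dots,\nu\}\cup\{\infty\}$ with $\rho(g)<d$, it has an edge
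$$d\ \longrightarrow\ \min\{d,\rho(\infty)\}-\rho(g)\qquad\text{of weight }\phi(g).$$
The *mean* of a cycle is its total weight divided by its number of edges.

The same coefficients recur at every time in (6), so a count of equations and unknowns could fail through cancellation. The next two lemmas show that it does not. Call $H$ *generic* if its entries, in the coordinates of Proposition 1, are algebraically independent over $\mathbb Q$.

**Lemma 4.** Let $H$ be generic. A square submatrix of the coefficient matrix of (6) is nonsingular whenever its nonzero entries contain a perfect matching of its rows to its columns.

*Proof.* See Appendix A. ∎

**Lemma 5.** Let $H$ be generic. A nonempty finite set $J$ with gaps $g_0,\dots,g_k$ is the support of the residue of a burst if and only if
$$\rho(g_i)+\dots+\rho(g_j)<\rho(g_i+\dots+g_j)\qquad(0\le i<j\le k).\tag{10}$$
If in addition $g_1,\dots,g_{k-1}\le\nu$, some such burst attains equality in (7).

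*Proof.* See Appendix B. ∎

**Theorem 4.** Fix $A$, $C$, $B^a$ and $\Gamma^a$. There is a countable union $\mathcal K_0$ of proper algebraic subsets of $\mathbb R^{n\times m}$ such that the following holds for every gain $K\notin\mathcal K_0$.

1. If there is a nonzero zero, then $\alpha^*=0$.
2. Otherwise, $1/\alpha^*$ is the maximum cycle mean of the alarm graph.

*Proof.* For part 1, a nonzero zero $\lambda$ with direction $v$ satisfies $(\lambda I-A_K)v=B_K\zeta$ for some $\zeta$. So it is reachable unless $\det(\lambda I-A+KCA)=0$. By observability, $\lambda I-A$ and $CA$ have no common null vector. Hence this determinant is a nonzero polynomial in $K$, and Theorem 2 applies outside its zero set.

For part 2, let $\gamma$ be the maximum cycle mean.

*Step 1: reduction to generic $H$.* Replacing $H$ by $H\Theta$, with $\Theta$ invertible, only replaces $z_t$ by $\Theta^{-1}z_t$. It therefore leaves $\beta$ unchanged. Since $W$ has full row rank, the matrices
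$$H\Theta=-W\begin{bmatrix}K\Theta\\ \Theta\end{bmatrix}$$
fill a dense set as $K$ and $\Theta$ range over all matrices. So every nonzero polynomial over $\mathbb Q$ in the transformed entries of $H\Theta$ is a nonzero polynomial in $(K,\Theta)$. The gains for which it vanishes identically in $\Theta$ form a proper algebraic set.

Let $\mathcal K_0$ be the union of these countably many sets. For $K\notin\mathcal K_0$, almost every $\Theta$ makes $H\Theta$ generic. We may thus assume that $H$ is generic.

*Step 2: walks in the graph.* Take $g_0=\infty$ and labels $g_1,\dots,g_k$, reading any label above $\nu$ as $\infty$. By induction, the walk from $d_0=0$ with these labels visits
$$d_j=\min_{0\le i\le j}\big[\rho(\infty)-\rho(g_i)-\dots-\rho(g_j)\big].$$
Its $j$th edge exists when $\rho(g_j)<d_{j-1}$. So the whole walk exists if and only if
$$\rho(g_i)+\dots+\rho(g_j)<\rho(\infty)\qquad(0\le i<j\le k).\tag{11}$$
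Every edge labelled $\infty$ ends at $0$.

*Step 3: $1/\alpha^*\le\gamma$.* The gaps of the residue support of a nonzero burst satisfy (10), hence (11). They give a closed walk with $k=\|z\|_0$ edges. By (7), $\|e\|_0$ is at most the weight of this walk, which is at most $\gamma k$.

*Step 4: $1/\alpha^*\ge\gamma$.* We claim that closed walks from $0$, with last label $\infty$, have means arbitrarily close to $\gamma$. If $\nu=0$, the graph is a single loop and this is clear. Otherwise, edges labelled $1$ lead from any vertex to $N$, and an edge labelled $\infty$ leads from $N$ to $0$. A label sequence that can be followed from $d$ can also be followed from any larger vertex. So we may go to $N$, repeat the labels of an optimal cycle many times, and return to $0$ through $N$. This proves the claim.

Cut such a walk after each label $\infty$ and keep a piece with the largest mean. For any $\varepsilon>0$, this gives gaps satisfying (11), with $g_0=g_k=\infty$, with $g_1,\dots,g_{k-1}\le\nu$, and with $\sum_{j=1}^k\phi(g_j)\ge(\gamma-\varepsilon)k$.

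Suppose that (10) fails for some $i<j$, and put $G=g_i+\dots+g_j$. Then
$$\rho(G)\le\rho(g_i)+\dots+\rho(g_j)<\rho(\infty),$$
so $G\le\nu$. Replace $g_i,\dots,g_j$ by the single gap $G$. This preserves (11) and the total weight, and it lowers $k$. After finitely many such replacements, (10) holds. Lemma 5 then gives a burst with $\|e\|_0\ge(\gamma-\varepsilon)\|z\|_0$. Theorem 1 completes the proof. ∎

**Remark 3.** The graph has at most $n+1$ vertices and $(n+1)^2$ edges. Once the block sizes are known, Karp's algorithm [17] gives $\alpha^*$ in $O(n^3)$ operations.

The formula takes a simple form for generic plants, and it covers the gains of almost all Kalman filters.

**Corollary 2.**

1. Fix $\Gamma^a$ and let $n\ge m+p_a$. For almost every $(A,B^a,C)$ and almost every gain,
$$\alpha^*=\max\Big\{0,\ 1-\frac{p_a+m_a}{m}\Big\}.$$
2. Fix any plant for which $C$ has full row rank. For almost every pair of positive definite noise covariances, the steady-state Kalman gain lies outside $\mathcal K_0$.

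*Proof.* See Appendix C. ∎

## VII. Examples

The following computations are exact.

*1) The invulnerable double integrator of [1].* There is no actuator attack, and
$$A=\begin{bmatrix}1&0\\1&1\end{bmatrix},\qquad C=I,\qquad \Gamma^a=\begin{bmatrix}1\\0\end{bmatrix},\qquad K=\begin{bmatrix}0.6&0\\-1.4&1.6\end{bmatrix}.$$
Here $\mathcal X=\mathbb R^2$ and there is no nonzero zero, so Theorem 2 gives $\alpha^*\ge1/2$.

From $e=(1,-1)$, the injection $y^a=-1$ gives $z=0$ and $e=(1,0)$. Next, $y^a=-1.5$ gives $z=(-0.5,1)$ and $e=(1.3,-1.3)$. Repeating these two steps with scaled injections makes the error grow exponentially, while every second residue is exactly the healthy one. Hence $\alpha^*=1/2$. This is also the value in Theorem 4, given by the loop with label $2$ at vertex $1$.

*2) An exceptional gain.* For the same plant, take the deadbeat gain
$$K=\begin{bmatrix}1&0\\-1&1\end{bmatrix}.$$
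From $e=(\xi_1,\xi_2)$, the attacker can produce $z=(\eta,\xi_1+\xi_2)$ and the next error $(\xi_1-\eta,\eta)$, for any $\eta$. It follows that neither $00$ nor $010$ is viable. The cycle
$$(1,-1)\to(1,0)\to(0,1)\to(1,-1)$$
has the pattern $011$. By Theorem 3, $\alpha^*=2/3$. So the exceptional set in Theorem 4 cannot be dropped, and a special gain can force more alarms than a generic one.

*3) Unequal observability indices.* Let $n=6$ and $m=3$, with $A$ invertible and only one sensor attacked. Suppose that the two secure sensors observe the plant. Then $a=b=0$, and $\nu_1,\nu_2$ are their observability indices.

Since $\rho$ is concave and $\rho(1)=-1$, every label satisfies
$$\phi(g)-1\le(\nu-1)\,\frac{\rho(g)+1}{\rho(\nu)+1}.$$
Every cycle has $\sum\rho(g)\le0$. Both inequalities are equalities on the cycle from vertex $1$ with $\rho(\nu)$ labels $1$ followed by one label $\nu$. For almost every gain, therefore, $\alpha^*=(\rho(\nu)+1)/(\rho(\nu)+\nu)$:

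| $(\nu_1,\nu_2)$ | $(3,3)$ | $(4,2)$ | $(5,1)$ |
|---|---|---|---|
| $\alpha^*$ | $2/3$ | $5/8$ | $5/9$ |

## VIII. Conclusion

We have determined how often an attack must trigger a threshold detector in order to drive the estimation error of a linear CPS to infinity. The critical rate is attained, is rational, and vanishes exactly when there is a reachable nonzero zero. For almost every observer gain, it is determined by the Kronecker structure of the plant and the attacked channels. Two questions remain open: whether the exact rate can be computed for every rational gain, and how far a designer can raise it by choosing an exceptional gain.

## Appendix A: Proof of Lemma 4

Give the $l$th entry of $z_t$ the column number $mt+l$, where $0\le l<m$. Call the equation $(i,\tau)$ of (6) a row of *type* $i$. Its nonzero entries occupy an interval of $m(\nu_i+1)$ columns starting at $m\tau$. Its entry in column $x$ is an indeterminate indexed by the type $i$ and the *offset* $x-m\tau$.

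Let the submatrix have column set $Z$ and row set $Y=Y_1\cup\dots\cup Y_q$, split by type. For a perfect matching, let $\psi_i$ be the sum of the offsets used by the rows in $Y_i$. Let $\psi_{q+1}$ be the sum of the squares of all offsets used. These numbers are determined by the monomial of the matching. We show that exactly one matching minimizes $(\psi_1,\dots,\psi_{q+1})$ lexicographically. Its monomial then cannot cancel in the determinant.

Since the rows occupy intervals, Hall's condition needs to be checked only on intervals. So a set $D\subseteq Z$ with $|D|=|Y_1|$ is the image of $Y_1$ in some perfect matching if and only if, for every interval $I$,
$$|D\cap I|\ge\#\{\text{rows of }Y_1\text{ whose interval lies in }I\},$$
$$|(Z\setminus D)\cap I|\ge\#\{\text{rows of }Y\setminus Y_1\text{ whose interval lies in }I\}.$$

Describe $D$ by the integer function $f(x)=|D\cap(-\infty,x]|$. It equals $0$ far to the left and $|Y_1|$ far to the right, and $0\le f(x)-f(x-1)\le\mathbf 1_Z(x)$. These inequalities and the Hall inequalities all have the form $f(x)\le f(x')+\text{constant}$. They are preserved under pointwise maxima. Hence one feasible set $D_1$ has the pointwise largest $f$, and it is the unique minimizer of $\sum_{x\in D}x$. So every matching that minimizes $\psi_1$ maps $Y_1$ onto $D_1$.

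Delete $Y_1$ and $D_1$, and repeat the argument. It follows that all lexicographic minimizers map each $Y_i$ onto the same set $D_i$.

Finally, suppose that two rows of one type, with $\tau<\tau'$, are matched to columns $x>x'$. Exchange these columns. The two new offsets lie strictly between the two old ones and have the same sum. So the exchange is allowed, keeps $\psi_1,\dots,\psi_q$, and lowers $\psi_{q+1}$. A minimizer is therefore increasing from each $Y_i$ onto $D_i$, and is unique. ∎

## Appendix B: Proof of Lemma 5

Call $[\tau,\tau+\nu_i]$ the *window* of the row $(i,\tau)$. Let $Y(J)$ be the set of rows whose windows meet $J$. Let $\mathcal C(J)$ be the space of solutions of (6) that vanish outside $J$. Only the $m|J|$ columns belonging to $J$ are considered below.

*Step 1: a Hall condition.* We claim that $J$ is the exact support of a solution if and only if
$$\text{every nonempty }Y\subseteq Y(J)\text{ meets at least }|Y|+1\text{ columns}.\tag{12}$$

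Suppose that (12) holds. After any one column is deleted, Hall's theorem and Lemma 4 show that the rows $Y(J)$ are still independent. So the deleted column is a combination of the others, and some solution is nonzero in that coordinate. A suitable combination of these solutions has support $J$. We also obtain
$$\dim\mathcal C(J)=m|J|-|Y(J)|.\tag{13}$$

Suppose that (12) fails, and take a minimal violating set $Y$. By minimality, it meets exactly $|Y|$ columns and can be matched onto them. By Lemma 4, every solution vanishes in these columns. They include all $m$ columns of some time in $J$, so no solution has support $J$.

*Step 2: translation into gaps.* Put $r=\rho+m$. Sorting the rows by the last point of $J$ in their window gives
$$|Y(J)|=r(g_0)+\dots+r(g_k)-r(\infty).$$
This also holds for the empty set, which has one infinite gap. Now remove $t_{i+1},\dots,t_j$ from $J$, which merges the gaps $g_i,\dots,g_j$. Comparing the two counts, the number of rows of $Y(J)$ that meet $J$ only within $\{t_{i+1},\dots,t_j\}$ is
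$$r(g_i)+\dots+r(g_j)-r(g_i+\dots+g_j).$$
Condition (10) says that this number is less than $m(j-i)$. So (12) implies (10).

Conversely, split the times met by a set $Y$ into maximal runs of consecutive points of $J$. Each row of $Y$ meets $J$ within one run. Applying (10) to each run and adding gives (12).

*Step 3: equality in (7).* Assume (10) and $g_1,\dots,g_{k-1}\le\nu$. Fix $t$ with $t_1\le t<t_k$, and suppose that the check blocks vanish at time $t$ for all $z\in\mathcal C(J)$.

By (8), their coordinates are the partial sums, over times up to $t$, of the rows whose windows contain both $t$ and $t+1$. So truncating a solution at time $t$ gives another solution. Hence
$$\mathcal C(J)=\mathcal C(J')\oplus\mathcal C(J''),\qquad J'=J\cap(-\infty,t],\quad J''=J\setminus J'.$$
Both $J'$ and $J''$ are then exact supports. Applying (13) to all three sets gives $|Y(J)|=|Y(J')|+|Y(J'')|$. But the gap between $J'$ and $J''$ is at most $\nu$, so some row meets both sets. This is a contradiction.

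Let $\mathbb F$ be the field generated over $\mathbb Q$ by the coefficients of (6). By avoiding finitely many proper subspaces, we can now choose $z\in\mathcal C(J)$ with entries in $\mathbb F$, with support $J$, and with $e_t\ne0$ for $t_1\le t<t_k$.

The entries of any row of a forward or backward block are linearly independent over $\mathbb F$. So such a row annihilates neither $z_{t_1}$ nor $z_{t_k}$. By (8), a forward block of size $a$ has
$$\xi^j_{t_k+j-1}=h_0z_{t_k}\ne0\qquad(1\le j\le a),$$
and a backward block of size $b$ has
$$\xi^{b+1-j}_{t_1-j}=-h_bz_{t_1}\ne0\qquad(1\le j\le b).$$
Thus $\|e\|_0\ge t_k-t_1+a+b$, which is the right side of (7). ∎

## Appendix C: Proof of Corollary 2

*Part 1.* If $p>m$, the pencil (4) has more columns than rows. Every $\lambda\ne0$ is then a zero, and Theorem 4 gives $\alpha^*=0$.

Now let $q=m-p\ge0$. For almost every $(B^a,C)$, the matrix $C_s$ has full row rank and $C_sB^a$ has full column rank. After a change of state coordinates and row operations, both independent of $A$, we have
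$$B^a=\begin{bmatrix}I\\0\end{bmatrix},\qquad C_s=\begin{bmatrix}I&0\\0&C_2\end{bmatrix},\qquad \lambda E-F=\begin{bmatrix}-A_{21}&\lambda I-A_{22}\\ \lambda I&0\\0&\lambda C_2\end{bmatrix}.$$
Here $C_2$ has full row rank $q$, and $A_{22}$ has order $n-p_a\ge m$.

For almost every $A$, the matrix $A_{22}$ is invertible. Subtract the second block column times $A_{22}^{-1}A_{21}$ from the first. Constant row operations then reduce the pencil to
$$\lambda I_{p_a}\oplus\begin{bmatrix}\lambda I-A_{22}\\ C_2A_{22}\end{bmatrix}.$$
If $q=0$, the eigenvalues of $A_{22}$ are nonzero zeros, and $\alpha^*=0$.

Let $q\ge1$. For an observable pair, the second summand consists of check blocks whose sizes are the observability indices of $(A_{22},C_2)$ [18]. For almost every $A_{22}$, the first $n-p_a$ rows of the observability matrix are independent. Indeed, their determinant is a polynomial in $A_{22}$, and it is nonzero for a shift by $q$ places in coordinates where $C_2=[I\ \ 0]$. The indices then differ by at most one. Hence
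$$N=n-p_a\ge m,\qquad a+b\le1,\qquad \rho(g)=qg-m\quad(g\le\nu).$$

Every edge of the alarm graph satisfies $\phi(g)\le(\rho(g)+m)/q$, and every cycle has $\sum\rho(g)\le0$. So every cycle mean is at most $m/q$.

For the reverse inequality, let $d\in\{1,\dots,q\}$, and choose $g\ge1$ with $d+m-qg\in\{1,\dots,q\}$. Then $qg<q+N\le q(\nu+1)$, so $g\le\nu$. Also $d\le q\le N-p=\rho(\infty)$. So the graph has the edge $d\to d+m-qg$, of weight $g$. Following these edges gives a cycle of mean $m/q$. Therefore $\alpha^*=q/m$.

*Part 2.* Let $Q$ and $R$ be the covariances of $w_t$ and $v_t$, and let $P$ and $\Sigma$ be the steady-state covariances of the prediction error and the residue. Then
$$K=PC^\top\Sigma^{-1},\qquad R=\Sigma-CPC^\top,\qquad Q=P-A(P-KCP)A^\top.$$

The rational map $(P,\Sigma)\mapsto K$, defined on symmetric pairs with $\Sigma$ invertible, is onto. To see this, fix $K$. Every square matrix is similar to its transpose through an invertible symmetric matrix [19]. So there is an invertible symmetric $\Sigma$ for which $CK\Sigma$ is symmetric. In coordinates where $C=[I\ \ 0]$, the matrix $K\Sigma$ is then the first block column of a symmetric matrix $P$.

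It follows that the preimage of a proper algebraic set under this map has measure zero, and so does the preimage of $\mathcal K_0$. The map $(P,\Sigma)\mapsto(Q,R)$ is smooth between spaces of equal dimension, so it sends that preimage to a set of measure zero. ∎
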